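# The interiority condition for closing convex majorants of the duality product

Claude

*Autonomous unpublished manuscript*

**Abstract** On a non-reflexive Banach space $X$, the duality product $c$ is discontinuous for every topology compatible with the natural duality of $X\times X^*$. We determine the closed convex sets $D\subset X$ for which, nevertheless, the norm $\times$ weak-star closure of every convex function $f\ge c$ with projected domain $D$ still majorizes $c$. It suffices that $0$ lie in the intrinsic core of $\widetilde D-X$, where $\widetilde D$ is the weak-star closure of $D$ in $X^{**}$. This condition is also necessary when $D$ is separable or, more generally, has density less than $\aleph_\omega$, and this bound is sharp. A separation criterion covers all densities. We also prove that $X$ is reflexive iff all its convex subdifferentials have norm $\times$ Mackey closed graphs, and that every separable non-reflexive space carries one whose graph is dense for that topology.

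**Mathematics Subject Classification** 47H05 · 46B10 · 52A41

## 1 Introduction

Since the work of Fitzpatrick [5], monotone operators on a Banach space $X$ have been studied through convex functions that majorize the coupling $c(x,x^*)=\langle x,x^*\rangle$. Conjugating such a function twice in the natural duality of $X\times X^*$ leads to its norm $\times$ weak-star lower semicontinuous hull $\overline f$. One would therefore like to use the implication
$$f\ge c\ \Longrightarrow\ \overline f\ge c. \tag{1}$$
It holds in reflexive spaces, and Voisei and Zălinescu use it there in the proof of [13, Theorem 3(iv)].

The paper [13] treats two further subjects separately. It proves sum and chain rules in general Banach spaces under relative interiority conditions on the domains. (Rockafellar's qualification condition alone is not enough, by Yang's recent counterexample [14].) Its appendix shows that $c$ is continuous for a compatible topology only when $X$ is reflexive. Together these suggest a question: *exactly how much interiority of the projected domain of $f$ makes up for the discontinuity of $c$ in* (1)?

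The closest earlier result is due to Marques Alves and Svaiter [8, Corollary 3.3]. They point out that the validity of (1) is unclear. They prove it when the conjugate of $f$ also majorizes $c$ and the cone generated by the projected domain is a closed subspace. For graphs, Borwein, Fitzpatrick and Girgensohn [2] found on every infinite-dimensional Banach space a subdifferential that is not norm $\times$ bounded weak-star closed. Voisei [12] proved that a maximal monotone graph is norm $\times$ weak-star closed if its domain has an interior point (see also [3, Corollary 3.4]).

We answer the question for closed convex projected domains $D$. The relevant condition is
$$0\in{}^{i}(\widetilde D-X), \tag{2}$$
where $\widetilde D$ is the weak-star closure of $D$ in $X^{**}$ and ${}^i$ denotes the intrinsic core. It involves neither a closed affine hull nor the conjugate of $f$. It is always sufficient for (1). If it fails and $D$ has density less than $\aleph_\omega$, then some norm-lower semicontinuous convex $f\ge c$ with projected domain $D$ has $\overline f=-\infty$ on all of $\operatorname{dom}f$. Consequently, (1) holds without restrictions only in reflexive spaces. The same is true of the theorem of Martínez-Legaz and Svaiter [9] that minimal convex majorants of $c$ are Fitzpatrick functions.

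Two ingredients of our constructions have earlier sources. Triangular systems come from James [7], and triangular quadratic forms underlie the pathological operators of [1]. The use of countably many families at increasing scales appears in [2] and in Ostrovskii's work on weak-star closures of convex sets [10].

Section 2 fixes the notation and reformulates (2). Section 3 proves a criterion valid for every closed convex $D$ and compares it with (2). Section 4 concerns graphs, and strengthens [2] in both the topology and the size of the closure. The Appendix shows that (2) is no longer necessary at density $\aleph_\omega$.

## 2 Main notions

We mostly use the notation of [13]. Throughout, $X$ is a real Banach space with closed unit ball $U_X$ and norm topology $s$, regarded as a subspace of $X^{**}$. For $A\subset X$ we write $\widetilde A$ for the weak-star closure of $A$ in $X^{**}$, and
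$$A^0:=\{x^*\in X^*\mid\langle x,x^*\rangle\le1\ \ \forall x\in A\}.$$
A point $a$ of a convex set $A$ belongs to the *intrinsic core* ${}^iA$ iff $\mathbb R_+(A-a)$ is a linear subspace. We put ${}^{ic}A:={}^iA$ if $\operatorname{aff}A$ is closed, and ${}^{ic}A:=\emptyset$ otherwise.

Besides the weak-star topology $w^*$, we use on $X^*$ the bounded weak-star topology $bw^*$ and the Mackey topology $\tau_M^*$. These are the topologies of uniform convergence on the norm compact and on the weakly compact absolutely convex subsets of $X$, respectively. All three give the same closure to a convex subset of $X^*$. Their products with $s$ give the same closure to a convex subset of $Z:=X\times X^*$. If $\|u_n\|\to0$, then $\{\pm u_n\mid n\ge1\}^0$ is a $bw^*$-neighborhood of $0$.

For $z=(x,x^*)$ and $z'=(u,u^*)$ in $Z$ let $z\cdot z':=\langle x,u^*\rangle+\langle u,x^*\rangle$, so that
$$c(z+z')=c(z)+z\cdot z'+c(z').$$
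The set $\{z\mid f(z)\le t\}$ is written $[f\le t]$, and similarly for other inequalities. The class of proper convex functions $f\ge c$ on $Z$ is denoted by $\mathcal F$. For $f\in\mathcal F$ put
$$D_f:=\Pr{}_X(\operatorname{dom}f),\qquad f^\square(z):=\sup\{z\cdot z'-f(z')\mid z'\in Z\},$$
and let $\overline f$ be the $s\times w^*$-lower semicontinuous (lsc) hull of $f$. Either $\overline f$ is proper and equals $f^{\square\square}$, or $f^\square\equiv+\infty$ and $\overline f=-\infty$ on $\operatorname{dom}f$. The *Fitzpatrick function* of $T\subset Z$ is $\varphi_T(z):=\sup\{z\cdot z'-c(z')\mid z'\in T\}$.

We say that a nonempty closed convex set $D\subset X$ has the *closure property* if $\overline f\ge c$ for every $f\in\mathcal F$ with $D_f=D$. The substitution $f(x+x_0,x^*)-\langle x_0,x^*\rangle$ shows that this property is invariant under translations of $D$. So is (2). We may therefore assume that $0\in D$, and then we write
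$$D_1:=D\cap U_X,\qquad \sigma(x^*):=\sup\{\langle x,x^*\rangle\mid x\in D_1\}.$$
Note that $D\cap rU_X\subset rD_1$ for $r\ge1$.

**Lemma 1** *Let $D\subset X$ be closed and convex with $0\in D$. Then* (2) *holds iff there is $\rho>0$ such that*
$$-\widetilde{D_1}\subset\rho\widetilde{D_1}+X. \tag{3}$$

*Proof* Since $0\in D\cap\operatorname{int}U_X$, the Moreau–Rockafellar formula splits each $x^*$ as $u^*+v^*$ with $\sigma(x^*)=\sup_Du^*+\|v^*\|$. Hence every $y\in\widetilde D\cap U_{X^{**}}$ satisfies $y\le\sigma$ on $X^*$, that is, $y\in\widetilde{D_1}$. Thus $\mathbb R_+\widetilde D=\mathbb R_+\widetilde{D_1}$, and (2) says that for each $y\in\widetilde{D_1}$ there is $\rho>0$ with $-y\in\rho\widetilde{D_1}+X$.

It remains to make $\rho$ uniform. Suppose that $y_n\in\widetilde{D_1}$ and $-y_n\notin4^n\widetilde{D_1}+X$ for all $n\ge1$. Take a $\rho$ that works for $y:=\sum_n2^{-n}y_n\in\widetilde{D_1}$. Then
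$$-2^{-n}y_n=-y+(y-2^{-n}y_n)\in(\rho+1)\widetilde{D_1}+X,$$
which is a contradiction once $2^n\ge\rho+1$. □

We shall also use the following theorem of James [7]. If $X$ is not reflexive, there are a sequence $(e_n)$ in $U_X$ and a bounded sequence $(e_k^*)$ in $X^*$ such that
$$\langle e_n,e_k^*\rangle=1\ \text{ for }k\le n,\qquad\langle e_n,e_k^*\rangle=0\ \text{ for }k>n. \tag{4}$$

## 3 Closure criteria for convex majorants of the coupling

Given $D$ as in Lemma 1 and $\varepsilon>0$, let $\mathcal E_\varepsilon$ be the family of convex subsets of
$$(D_1\times\varepsilon D_1^0)\cap[c\le-1].$$

**Theorem 1** *Let $D\subset X$ be closed and convex with $0\in D$. Each of the following statements is equivalent to the closure property of $D$:*

(a) *$\overline f\ge c$ for every $f\in\mathcal F$ such that $D_f$ is a subset of $D$ that is non-meager in $D$;*

(b) *$f^\square\not\equiv+\infty$ for every norm-lsc $f\in\mathcal F$ with $D_f=D$;*

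(c) *there is $\varepsilon>0$ such that $0\notin\operatorname{cl}_{w^*}\Pr_{X^*}(E)$ for every $E\in\mathcal E_\varepsilon$;*

(d) *there is $\varepsilon>0$ such that for every $E\in\mathcal E_\varepsilon$ some $u\in D_1$ satisfies $\langle u,x^*\rangle\le-\varepsilon$ for all $x^*\in\Pr_{X^*}(E)$.*

*Proof* By Baire's theorem, (a) implies the closure property, which in turn implies (b). Note that (c) and (d) remain true when $\varepsilon$ is decreased.

(b) ⇒ (c) Assume that (c) fails, and put $R_m:=m^22^m$ for $m\ge1$. Take a set violating (c) for $\varepsilon=1/R_m$ and multiply its second coordinate by $R_m$. This gives a convex set
$$E_m\subset(D_1\times D_1^0)\cap[c\le-R_m]\quad\text{with}\quad0\in\operatorname{cl}_{w^*}\Pr{}_{X^*}(E_m).$$
With $\iota$ denoting indicator functions, define the convex functions
$$g_0(x,x^*):=2+\|x\|+\iota_{D\times\{0\}}(x,x^*),\qquad g_m:=2-m+\iota_{E_m}\quad(m\ge1).$$
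Consider a finite convex combination $z=\sum_{m\ge0}\mu_mz_m$ with $z_m=(x_m,x_m^*)\in\operatorname{dom}g_m$. We have $x_0^*=0$, and for $l,m\ge1$ we have $\langle x_l,x_m^*\rangle\le1$ and $\langle x_0,x_m^*\rangle\le1+\|x_0\|$. Since $-R_m\mu_m^2\le-m\mu_m+2^{-m}$, it follows that
$$c(z)\le1+\mu_0\|x_0\|-\sum_{m\ge1}R_m\mu_m^2\le2+\mu_0\|x_0\|-\sum_{m\ge1}m\mu_m=\sum_{m\ge0}\mu_mg_m(z_m).$$
Hence the convex hull of $\inf_mg_m$ majorizes $c$. So does its norm-lsc hull $f$, because $c$ is norm continuous. Also $D\times\{0\}\subset\operatorname{dom}f\subset D\times X^*$, so $f\in\mathcal F$ and $D_f=D$. For $(u,u^*)\in Z$ and every $m\ge1$,
$$f^\square(u,u^*)\ge m-2+\sup_{(x,x^*)\in E_m}\big(\langle x,u^*\rangle+\langle u,x^*\rangle\big)\ge m-2-\|u^*\|.$$
Thus $f^\square\equiv+\infty$, and (b) fails.

(c) ⇒ (d) Let (c) hold with $\varepsilon\le1$. Put $\delta:=\varepsilon/4$ and take a nonempty $E\in\mathcal E_\delta$. The set
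$$\{(x,2x^*+2\delta v^*)\mid(x,x^*)\in E,\ v^*\in D_1^0\}$$
belongs to $\mathcal E_\varepsilon$. Separating its second projection from $0$, we find $u\in X$ with
$$\sup_{x^*\in\Pr_{X^*}(E)}\langle u,x^*\rangle+\delta\gamma<0,\qquad\text{where }\gamma:=\sup_{v^*\in D_1^0}\langle u,v^*\rangle\ge0.$$
This inequality remains true with some $\gamma'>\gamma$ in place of $\gamma$. By the bipolar theorem $u/\gamma'\in D_1$. Hence (d) holds with $\delta$.

(d) ⇒ (a) Let $f$ be as in (a), and suppose that $\overline f(x_0,x_0^*)<\langle x_0,x_0^*\rangle$. For $t>0$ the function
$$(x,x^*)\mapsto t\big[f(x,x_0^*+x^*/t)-\langle x,x_0^*\rangle\big]$$
belongs to $\mathcal F$ and has the same projected domain. Taking $t$ large, we may assume that $\overline f(z_0)<-1$, where $z_0:=(x_0,0)$. Put $r:=1+\|x_0\|$.

The sets
$$A_k:=\{u\in X\mid\exists u^*:\ \max\{\|u\|,\|u^*\|,f(u,u^*)\}\le k\},\qquad k\ge1,$$
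have union $D_f$. So some $\operatorname{cl}A_k$ has an interior point $x_1$ relative to $D$, and for some $\eta\in\,]0,1[$,
$$(1-\eta)x_1+\eta D_1\subset\operatorname{cl}A_k. \tag{5}$$
Consider the convex set
$$C:=\{(x,x^*)\in[f\le-1]\mid\|x\|\le r,\ |\langle x_0,x^*\rangle|\le\tfrac12,\ |\langle x_1,x^*\rangle|\le1\}.$$
Then $z_0\in\operatorname{cl}_{s\times w^*}C$ and $C\subset(rD_1\times X^*)\cap[c\le-1]$.

*Step 1. There is $\kappa>0$ such that*
$$\sigma(x^*)\le\kappa\sqrt{-c(z)}\qquad\forall z=(x,x^*)\in C. \tag{6}$$
Let $z\in C$ and $\lambda:=(-c(z))^{-1/2}\le1$. Let $z'=(u,u^*)$ be as in the definition of $A_k$. Applying $c\le f$ at $(z'+\lambda z)/(1+\lambda)$ and using convexity, we get
$$c(z')+\lambda z'\cdot z-1=c(z'+\lambda z)\le(1+\lambda)\big(f(z')+\lambda f(z)\big)\le2k.$$
Since $c(z')\ge-k^2$, this gives $\langle u,x^*\rangle\le(k+1)^2/\lambda+kr$. The bound extends to all $u\in\operatorname{cl}A_k$. By (5), inequality (6) holds with $\kappa:=((k+1)^2+kr+1)/\eta$.

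*Step 2. For every $R>0$ there is a convex $s\times w^*$-neighborhood $V$ of $z_0$ such that $c\le-R$ on $C\cap V$.*

Otherwise $z_0$ is in the $s\times w^*$-closure of $C\cap[c>-R]$. Since $|z\cdot z_0|\le\frac12$ on $C$, we can successively choose $z_1,z_2,\dots$ in $C\cap[c>-R]$ with $z_i\cdot z_j\ge-1$ for $i<j$. For $n>2R$,
$$c\Big(\frac1n\sum_{i=1}^nz_i\Big)=\frac1{n^2}\Big(\sum_ic(z_i)+\sum_{i<j}z_i\cdot z_j\Big)\ge-\frac Rn-\frac12>-1.$$
This is impossible, because the mean belongs to $C$.

*Step 3. Iteration.* Take $\varepsilon$ from (d), and put $\theta:=\varepsilon/r$ and $R_n:=2^{n+1}\kappa^2/\theta^2$ for $n\ge0$. Let $V$ be given by Step 2 for $R_0$, and let $C_0:=C\cap V$. Suppose that a convex set $C_n\subset C\cap[c\le-R_n]$ has been defined. Then
$$\{(x/r,\ rx^*/R_n)\mid(x,x^*)\in C_n,\ \sigma(x^*)\le\theta R_n\}\in\mathcal E_\varepsilon.$$
By (d), there is $u_n\in D_1$ such that $\langle u_n,x^*\rangle\le-\theta R_n$ whenever $(x,x^*)\in C_n$ and $\sigma(x^*)\le\theta R_n$. Define
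$$C_{n+1}:=\{(x,x^*)\in C_n\mid|\langle u_n,x^*\rangle|\le\theta R_n/2\}.$$
On $C_{n+1}$ we must have $\sigma(x^*)>\theta R_n$. By (6), $-c\ge\theta^2R_n^2/\kappa^2\ge R_{n+1}$ there, so the construction continues.

Since $\|u_n\|/R_n\to0$, the set
$$W:=\{x^*\in X^*\mid|\langle u_n,x^*\rangle|\le\theta R_n/2\ \ \forall n\ge0\}$$
is a $bw^*$-neighborhood of $0$. As $C$ is convex, $z_0\in\operatorname{cl}_{s\times bw^*}C$. Hence there is a point $z\in C\cap V\cap(X\times W)$. It belongs to every $C_n$, so $c(z)\le-R_n$ for all $n$, a contradiction. □

We now compare this criterion with (2). Let $\ell(D)$ be the least infinite cardinal such that every cover of $D$ by weakly open sets has a subcover of at most that cardinality. If $D$ has a norm dense subset of cardinality at most $\aleph_n$, then $\ell(D)\le\aleph_n$. Also, $\ell(D)=\aleph_0$ for every closed convex subset of a weakly compactly generated space, since these spaces are weakly Lindelöf [11].

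**Theorem 2** *Let $D\subset X$ be nonempty, closed and convex.*

(i) *If $0\in{}^i(\widetilde D-X)$, then $D$ has the closure property.*

(ii) *The converse holds if $\ell(D)<\aleph_\omega$. In particular, it holds if $D$ has density less than $\aleph_\omega$ or $X$ is weakly compactly generated.*

*Proof* We may assume that $0\in D$.

(i) Take $\rho$ from (3) and put $\varepsilon:=1/(2\rho)$. Let $E\in\mathcal E_\varepsilon$ be nonempty and $Q:=\Pr_{X^*}(E)$. The set $Q$ is convex, and $\widetilde{D_1}$ is convex and weak-star compact. The minimax theorem [4] gives
$$\min_{y\in\widetilde{D_1}}\ \sup_{x^*\in Q}\langle x^*,y\rangle=\sup_{x^*\in Q}\ \min_{y\in\widetilde{D_1}}\langle x^*,y\rangle\le-1.$$
Take a minimizer $y$, and write $-y=\rho d+u$ with $d\in\widetilde{D_1}$ and $u\in X$. Then $\langle u,x^*\rangle\ge1-\rho\varepsilon=\frac12$ on $Q$. So Theorem 1(c) holds.

(ii) Let $\ell(D)=\aleph_N$, let Theorem 1(d) hold with $\varepsilon\le1$, and put $\theta:=\varepsilon/4$. Call a set $Q\subset D_1^0$ *$R$-separated* if some $u\in D_1$ satisfies $\langle u,q\rangle\le-R$ for all $q\in Q$.

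*Claim.* Let $R\ge1/\theta$, and let $(q_\alpha)$ be a well-ordered family in $D_1^0$. If each set $\{q_\beta\mid\beta\le\alpha\}$ is $R$-separated, then the whole family is $\theta R$-separated.

Indeed, let $x_\alpha\in D_1$ be a witness for $\{q_\beta\mid\beta\le\alpha\}$. For finitely supported convex weights $(\lambda_\alpha)$,
$$c\Big(\sum_\alpha\lambda_\alpha(x_\alpha,q_\alpha)\Big)\le1-R\sum_{\beta\le\alpha}\lambda_\alpha\lambda_\beta\le1-\frac R2\le-\frac R4.$$
Thus the convex hull of the points $(x_\alpha,4q_\alpha/R)$ belongs to $\mathcal E_\varepsilon$, and (d) proves the claim.

Now fix $y\in\widetilde{D_1}$, and put
$$R:=\theta^{-N-1},\qquad Q:=\{q\in D_1^0\mid\langle q,y\rangle<-R\}.$$
Finite subsets of $Q$ are $R$-separated, because $y\in\widetilde{D_1}$. Enumerating by $\omega_n$ and applying the claim for $n=0,\dots,N$ in turn, we see that subsets of $Q$ of cardinality at most $\aleph_n$ are $\theta^{n+1}R$-separated. Hence any $\aleph_N$ or fewer of the weakly closed sets
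$$\{u\in D_1\mid\langle u,q\rangle\le-1\},\qquad q\in Q,$$
have a common point. Since $\ell(D)=\aleph_N$, some $u\in D_1$ belongs to all of them.

Suppose that $-y$ is outside the weak-star compact convex set $2R(\widetilde{D_1}+[-1,1]u)$. Separating and normalizing, we obtain $q\in X^*$ with
$$\langle q,y\rangle=-2R,\qquad\sigma(q)+|\langle u,q\rangle|<1.$$
Then $q\in Q$ and $\langle u,q\rangle>-1$, a contradiction. Hence (3) holds with $\rho=2R$. □

**Corollary 1** *Let $f\in\mathcal F$. Then $\overline f\ge c$ in each of the following cases:*

(i) *$D:=D_f$ is closed, $0\in D$, and $-D_1\subset\rho D_1+K$ for some $\rho>0$ and some weakly compact $K\subset X$;*

(ii) *$D_f$ is closed and ${}^iD_f\neq\emptyset$;*

(iii) *${}^{ic}D_f\ne\emptyset$.*

*Proof* In case (i), taking weak-star closures in $X^{**}$ gives (3). In case (ii), translate so that $0\in{}^iD_f$. The series argument of Lemma 1, carried out in $D_1$, gives (i) with $K=\{0\}$.

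In case (iii), the closed affine set $D:=\operatorname{aff}D_f$ satisfies (2). It is covered by countably many homothetic copies of $D_f$, so $D_f$ is non-meager in $D$. Theorem 1(a) applies. □

Case (iii) removes the hypothesis $f^\square\ge c$ from the last assertion of [8, Corollary 3.3]. Case (ii) covers, for instance, every closed symmetric projected domain. By contrast, [13, end of Sect. 3] shows that ${}^{ic}$ cannot be replaced by ${}^i$ in the chain rule.

*Remark 1* Let $D$ be the positive cone of a Banach lattice $X$. Then $\widetilde D$ is the positive cone of $X^{**}$, and (2) says that every element of $X^{**}$ is majorized by an element of $X$. This holds in the $\ell_2$-sum of a sequence of copies of $C[0,1]$, where $(y_n)\le(\|y_n\|\mathbf 1)$, although there ${}^iD=\emptyset$ and $D_1$ is not weakly compact. It fails in $c_0$, $\ell_1$ and $L_1[0,1]$, which are proper ideals of their biduals. The positive cones of these three spaces therefore lack the closure property.

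By [9, Theorem 5], every element of $\mathcal F$ majorizes a minimal element of $\mathcal F$, and for reflexive $X$ each minimal element is the Fitzpatrick function of a maximal monotone operator. The non-reflexive case was left open there.

**Corollary 2** *The following statements are equivalent:*

(a) *$X$ is reflexive;*

(b) *$\overline f\ge c$ for every $f\in\mathcal F$;*

(c) *$f^\square\not\equiv+\infty$ for every norm-lsc $f\in\mathcal F$;*

(d) *every minimal element of $\mathcal F$ is the Fitzpatrick function of a maximal monotone operator.*

*Proof* If $X$ is reflexive, $\overline f$ is the norm-lsc hull of $f$. Hence (a) ⇒ (b) ⇒ (c), while (a) ⇒ (d) is the result just quoted. If (d) holds, every $f\in\mathcal F$ majorizes some $\varphi_T$ with $T\ne\emptyset$. Then $f^\square\le c$ on $T$, which gives (c).

Suppose that $X$ is not reflexive. With the sequences in (4), let $D=D_1$ be the closed convex hull of $\{0,e_1,e_2,\dots\}$. Each $e_k^*$ is nonnegative on $\widetilde D$, and $e_k^*\to0$ pointwise on $D$. Let $y$ be a weak-star cluster point of $(e_n)$, so that $\langle e_k^*,y\rangle=1$ for all $k$. If $-y=\rho d+u$ with $\rho>0$, $d\in\widetilde D$ and $u\in X$, then
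$$-u/(1+\rho)\in\widetilde D\cap X=D\quad\text{and}\quad\langle-u,e_k^*\rangle\ge1\ \ \forall k,$$
which is impossible. So the separable set $D$ fails (2). By Theorems 1 and 2, (c) fails. □

Since $D=X$ satisfies (2), Corollary 2 also shows that the category assumption in Theorem 1(a) cannot be omitted.

## 4 Closures of subdifferentials

A second consequence of the continuity of $c$ would be the closedness of maximal monotone graphs. We show that this also fails in every non-reflexive space, even for $s\times\tau_M^*$, the finest compatible topology. In Lemma 2 and Theorem 3 we assume that
$$\text{$X$ is non-reflexive and $\tau=\tau_M^*$,}\quad\text{or}\quad\text{$\dim X=\infty$ and $\tau=bw^*$.} \tag{7}$$

**Lemma 2** *Assume* (7). *There is a set $A\subset U_X$ with the following property. For every $\delta>0$ and every $\tau$-neighborhood $W$ of $0$, there are $a\in A$ and $q\in W$ with $\|a\|\le\delta$ and $\langle a,q\rangle=\sup_Aq=1$.*

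*Proof* It suffices to consider $W=K^0$, where $K$ is absolutely convex and is norm compact or weakly compact, according to the case.

Let first $\tau=bw^*$. A normalized basic sequence provides a bounded biorthogonal system $(e_{m,n},e^*_{m,n})_{m,n\ge1}$ with $e_{m,n}\in U_X$. Put $A:=\{e_{m,n}/m\mid m,n\ge1\}$, and fix $m\ge1/\delta$. By the Arzelà–Ascoli theorem there are $n\ne n'$ such that $q:=m(e^*_{m,n}-e^*_{m,n'})\in K^0$. Take $a:=e_{m,n}/m$.

Now let $\tau=\tau_M^*$. Given a system as in (4) and $\varepsilon>0$, we first construct $q_j\in\operatorname{span}\{e_k^*\}$ and $n_1<n_2<\cdots$ such that
$$\sup_K|q_j|\le2^{-j}\varepsilon,\qquad\langle e_{n_j},q_j\rangle=1,\qquad\sum_j|\langle e_n,q_j\rangle|\le1\quad\forall n. \tag{8}$$
A weak-star cluster point $e^*$ of $(e_k^*)$ lies in the $\tau_M^*$-closed convex hull of every tail of this sequence. So there are successive finite intervals $I_1<I_2<\cdots$ and $\xi_i\in\operatorname{conv}\{e_k^*\mid k\in I_i\}$ with $\sup_K|\xi_i-e^*|\le2^{-i-1}\varepsilon$. Put $q_j:=\xi_{2j-1}-\xi_{2j}$ and $n_j:=\max I_{2j-1}$. By (4), $\langle e_n,q_j\rangle$ belongs to $[0,1]$, equals $1$ at $n=n_j$, and vanishes unless $\min I_{2j-1}\le n<\max I_{2j}$. This gives (8).

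Suppose that $X$ contains no isomorphic copy of $\ell_1$. Fix a system (4), let $A$ be the absolutely convex hull of $\{e_n\}$, and apply (8) with $\varepsilon=1$. Since $(e_{n_j})$ is not equivalent to the basis of $\ell_1$, there is a finite sum $a=\sum_j\lambda_je_{n_j}$ with $\sum_j|\lambda_j|=1$ and $\|a\|\le\delta$. Take $q:=\sum_j(\operatorname{sgn}\lambda_j)q_j$.

Otherwise, take $(e_{m,n})\subset U_X$ equivalent to the basis of $\ell_1$, and put $A:=\{e_{m,n}/m\mid m,n\ge1\}$. Fix $m\ge1/\delta$. The Hahn–Banach theorem gives a bounded sequence $(e_k^*)$ that satisfies (4) with $e_n:=e_{m,n}$ and vanishes on $e_{l,n}$ for all $l\ne m$. Apply (8) with $\varepsilon=1/m$, and take $a:=e_{m,n_1}/m$ and $q:=mq_1$. □

**Theorem 3** *Assume* (7). *For every countable set $P\subset Z$ there is a proper lsc convex function $g$ on $X$ such that $P\subset\operatorname{cl}_{s\times\tau}(\operatorname{gph}\partial g)$. If $X$ is also separable, $g$ can be chosen so that $\operatorname{gph}\partial g$ is $s\times\tau$-dense in $Z$.*

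*Proof* Choose a sequence $(p_m,p_m^*)$ in $P\cup\{0\}$ in which each point of $P$ occurs infinitely often. By inserting zeros, we can arrange that $\|p_m\|,\|p_m^*\|\le m$. Take $A$ from Lemma 2 and put $A_l:=A\cap l^{-2}U_X$. Let $h$ be the supremum of the weak-star continuous affine functions
$$h_{l,b}(u^*):=\langle p_l+lb,u^*\rangle-l\langle b,p_l^*\rangle-l^4,\qquad l\ge1,\ b\in A_l,$$
and let $g$ be the conjugate of $h$ on $X$.

The set $W_0:=\{\pm p_l/l^2\mid l\ge1\}^0$ is a $\tau$-neighborhood of $0$. Fix $m$ and a $\tau$-neighborhood $W\subset W_0$ of $0$. After scaling, Lemma 2 gives $a\in A_m$ and $q\in W$ with $\langle a,q\rangle=\sup_Aq=4m^3$. Put
$$x:=p_m+ma,\qquad x^*:=p_m^*+q.$$
For $l\ge1$ and $b\in A_l$ we have
$$h_{l,b}(x^*)=\langle p_l,p_m^*\rangle+\langle p_l,q\rangle+l\langle b,p_m^*-p_l^*\rangle+l\langle b,q\rangle-l^4.$$
When $l=m$, this expression is maximized at $b=a$, and $h_{m,a}(x^*)\ge3m^4-2m^2$. When $l\ne m$, it is at most $lm+l^2+(l+m)+4lm^3-l^4$. Therefore
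$$h_{m,a}(x^*)-h_{l,b}(x^*)\ge(l-m)^2(l^2+2lm+3m^2)-(l^2+lm+l+m+2m^2)\ge0.$$
Thus $h(x^*)=h_{m,a}(x^*)$. It follows that $h$ and $g$ are proper and that $x\in\partial h(x^*)$, that is, $x^*\in\partial g(x)$. Since $\|x-p_m\|\le1/m$ and $x^*-p_m^*\in W$, the first assertion follows.

If $X$ is separable, some countable subset of $X^*$ separates the points of $X$. Its span is $w^*$-dense, hence $\tau$-dense, and so is its rational span. We can therefore take $P$ to be $s\times\tau$-dense in $Z$. □

**Corollary 3** *The following statements are equivalent:* (a) *$X$ is reflexive;* (b) *every maximal monotone operator on $X$ has an $s\times\tau_M^*$-closed graph;* (c) *the subdifferential of every proper lsc convex function on $X$ has an $s\times\tau_M^*$-closed graph.*

*Proof* In a reflexive space $\tau_M^*$ is the norm topology, so (a) ⇒ (b). Subdifferentials are maximal monotone, so (b) ⇒ (c). If $X$ is not reflexive, Theorem 3 applied to a non-monotone two-point set shows that (c) fails. □

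## 5 Appendix

We show that the cardinal bound in Theorem 2(ii) cannot be improved.

For integers $0\le k\le m$ there is a family $\mathcal S_{k,m}$ of at most $\aleph_m$ subsets of $\omega_m$, each of cardinality at most $\aleph_k$, such that every subset of $\omega_m$ of cardinality at most $\aleph_k$ lies in one of them. This standard fact follows by induction on $m$, since for $m>k$ each such subset is bounded in $\omega_m$. The next lemma is an elementary relative of the classical free set theorems (compare [6]).

**Lemma 3** *Let $L\ge2$ and $n\ge1$ be integers. For $t\in\prod_{k=2}^L\omega_k$ and $2\le k\le L$, let $F_k(t)\subset\omega_k$ have cardinality at most $\aleph_{k-2}$. Then there are $t^1,\dots,t^n$ such that*
$$F_k(t^i)\cap F_k(t^j)\subset[0,t_k^i[\qquad\text{for all $k$ and all $i\ne j$.}$$

*Proof* We argue by induction on $L$. Write $t=(p,\alpha)$ with $\alpha<\omega_L$. If $L=2$, then $p$ and $p^1,\dots,p^n$ are empty tuples, and we put $B(p):=\omega_2$. If $L>2$, the regularity of $\omega_L$ gives, for each $p$, an unbounded set $B(p)\subset\omega_L$ and sets $G_k(p)\in\mathcal S_{k-2,k}$ such that
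$$F_k(p,\alpha)\subset G_k(p)\qquad(2\le k<L,\ \alpha\in B(p)).$$
Choose $p^1,\dots,p^n$ by applying the induction hypothesis to the $G_k$. In both cases it remains to find $\alpha_i\in B(p^i)$ that satisfy the condition for $k=L$.

Choose an increasing transfinite sequence made of $n$ consecutive blocks of length $\omega_{L-1}$, with the $i$-th block in $B(p^i)$. To a term $\alpha$ of the $i$-th block attach the set $F_L(p^i,\alpha)\setminus[0,\alpha[$. By regularity, each term can be chosen above all the sets attached to earlier terms. The attached sets are then pairwise disjoint.

For $i=n,n-1,\dots,1$, choose $\alpha_i$ in the $i$-th block so that its attached set misses $\bigcup_{j>i}F_L(p^j,\alpha_j)$. This is possible because the union has cardinality at most $\aleph_{L-2}$. For $i<j$ we get
$$F_L(p^i,\alpha_i)\cap F_L(p^j,\alpha_j)\subset[0,\alpha_i[\ \subset[0,\alpha_j[.\qquad\square$$

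**Theorem 4** *There is a Banach lattice of density $\aleph_\omega$ whose positive cone has the closure property but does not satisfy* (2).

*Proof* *The space.* Let $\Omega$ be a set of cardinality $\aleph_N$, with $1\le N<\omega$. For $\xi\in\ell_\infty(\Omega)$, let $\nu(\xi)$ be the least $r\ge0$ such that
$$|\xi|\le r\quad\text{and}\quad\operatorname{card}[\,|\xi|>2^{-k}r\,]<\aleph_k\quad\forall k\ge1.$$
This is a lattice norm equivalent to the supremum norm, and $\nu(\mathbf 1)=2^N$. Its positive unit ball is stable under countable suprema.

For $\Omega=\omega_N$, let $V_N$ consist of the functions
$$\max_{0\le k\le N}2^{-k}\mathbf 1_{S_k},\qquad S_k\in\mathcal S_{k,N}\ \ (k<N),\quad S_N=\omega_N.$$
These functions lie in the positive unit ball. Every $\xi$ in that ball is majorized by one of them: take $S_k\supset[\xi>2^{-k-1}]$. Let $X_N$ be the closed vector sublattice of $(\ell_\infty(\omega_N),\nu)$ generated by $V_N\cup\{\mathbf 1\}$. Let $X$ be the $\ell_2$-sum of the $X_N$, and let $D$ be its positive cone. The density of $X$ is at most $\aleph_\omega$. Equality will follow from Theorem 2(ii) once the other assertions are proved.

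*Failure of* (2). Fix $N$. For each finite $S\subset\omega_N$, some element of $V_N\subset D_1$ is at least $1$ on $S$. By compactness, some $y\in\widetilde{D_1}$ is at least $1$ on all point evaluations of the $N$-th coordinate. If $-y=\rho d+u$ with $d\in\widetilde{D_1}$ and $u\in X$, then $u_N\le-\mathbf 1$. Hence $2^N\le\|u\|\le1+\rho$. As $N$ is arbitrary, (3) fails.

*The closure property.* We verify Theorem 1(c) with $\varepsilon:=1/20$. Suppose that $E\in\mathcal E_\varepsilon$ and that $0$ belongs to the $w^*$-closure of $\Pr_{X^*}(E)$, and hence to its $\tau_M^*$-closure.

Order $V:=\prod_NV_N$ coordinatewise. Every countable subset of $V$ has an upper bound. For $v\in V$ the set
$$K_v:=\{(a_Nv_N)_N\mid a\in U_{\ell_2}\}\subset U_X$$
is weakly compact and absolutely convex. Choose $(x_v,x_v^*)\in E$ with $|x_v^*|\le\varepsilon$ on $K_v$. The positive part of $x_v^*$ has norm $\sigma(x_v^*)\le\varepsilon$. So its negative part $m_v\ge0$ satisfies $m_v\le2\varepsilon$ on $K_v$.

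To each $v$ assign integers $R\ge1$ and $L\ge2$, and positive rationals $a_1,\dots,a_L$, such that
$$\|x_v^*\|\le R,\qquad\|(x_{v,N})_{N>L}\|\le\varepsilon/R,\qquad\nu(x_{v,N})\le a_N\ \ (N\le L),\qquad\sum_{N\le L}a_N^2\le4.$$
There are only countably many possible assignments. Hence one of them is used on a cofinal subset $V'$ of $V$, and we fix it.

Let $\Omega$ be the disjoint union of $\omega_1,\dots,\omega_L$. For $v\in V'$ put $\xi_v:=(x_{v,N}/a_N)_{N\le L}\in\ell_\infty(\Omega)$, so that $\xi_v\ge0$ and $\nu(\xi_v)\le1$. The positive functional
$$(\zeta_1,\dots,\zeta_L)\mapsto\langle(a_1\zeta_1,\dots,a_L\zeta_L,0,\dots),m_v\rangle$$
is defined on $X_1\times\dots\times X_L$, which contains the constants. It therefore extends to a positive functional $\mu_v$ on $\ell_\infty(\Omega)$, with $\mu_v(\mathbf 1)\le2^{L+1}R$. We write $\mu_v(S)$ for $\mu_v(\mathbf 1_S)$. By the choice of $L$,
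$$\langle x_{v'},x_v^*\rangle\ge-\mu_v(\xi_{v'})-\varepsilon\qquad\forall v,v'\in V'. \tag{9}$$
If $w\ge0$ and $\nu(w)\le1$, then $w\le(v_1,\dots,v_L)$ for all sufficiently large $v\in V'$. Since $m_v\le4\varepsilon$ on $2K_v$, for these $v$ we have
$$\mu_v(w)\le4\varepsilon. \tag{10}$$

Let $\mu$ be a weak-star cluster point of the net $(\mu_v)_{v\in V'}$. Choose $T_0\subset\dots\subset T_L=\Omega$ so that $T_k$ has cardinality $\aleph_k$ and maximizes $\mu$ among the sets of that cardinality. The maxima are attained by taking countable unions. Put $\Omega_0:=T_0$ and $\Omega_k:=T_k\setminus T_{k-1}$, and identify $\Omega_k$ with $\omega_k$. For $k\ge1$, the maximality of $T_{k-1}$ shows that $\mu$ vanishes on the proper initial segments of $\Omega_k$. The function $w$ equal to $2^{-k}$ on $\Omega_k$ has $\nu(w)\le1$.

For $t\in\prod_{k=2}^L\omega_k$, let $H(t)$ be the union of the segments $[0,t_k[\ \subset\Omega_k$. Since $\mu(H(t))=0$, by (10) we can choose $v(t)\in V'$ with
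$$\mu_{v(t)}(H(t))\le\varepsilon,\qquad\mu_{v(t)}(w)\le4\varepsilon.$$
Call $S\subset\Omega\setminus T_1$ *small* if $\operatorname{card}(S\cap\Omega_k)\le\aleph_{k-2}$ for $2\le k\le L$. Countable unions of small sets are small, and $[\xi_v>2w]$ is small because $\nu(\xi_v)\le1$. So there is a small set $F(t)\supset[\xi_{v(t)}>2w]$ that maximizes $\mu_{v(t)}$ among small sets. In particular,
$$\xi_{v(t)}\le2w+\mathbf 1_{F(t)},\qquad\mu_{v(t)}(S)=\mu_{v(t)}(S\cap F(t))\ \text{ for every small }S.$$

Take $n>2R$. Lemma 3 gives $t^1,\dots,t^n$ with $F(t^i)\cap F(t^j)\subset H(t^i)$ for $i\ne j$. Writing $v^i:=v(t^i)$, we obtain for $i\neq j$
$$\mu_{v^i}(\xi_{v^j})\le2\mu_{v^i}(w)+\mu_{v^i}\big(F(t^i)\cap F(t^j)\big)\le9\varepsilon.$$
By (9), $\langle x_{v^j},x^*_{v^i}\rangle\ge-10\varepsilon$ for $i\ne j$, while $\langle x_{v^i},x^*_{v^i}\rangle\ge-R$. The mean $z\in E$ of the $n$ points $(x_{v^i},x^*_{v^i})$ therefore satisfies
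$$c(z)\ge-R/n-10\varepsilon>-1.$$
This contradicts $E\subset[c\le-1]$. □
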